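# The Least Dimension of a Curved Exponential Family Containing a Gaussian Latent Variable Model

Claude

*Autonomous unpublished manuscript*

We start with the graphs and models to be compared, using Figure 1 as a running example. A **path diagram** has directed edges $u\to v$ and double-headed edges $u\leftrightarrow v$, and no directed cycle. The ends of a double-headed edge are **spouses**. Each vertex counts as its own ancestor. A path diagram is **ancestral** if no vertex is an ancestor of one of its spouses.

An interior vertex of a path is a **collider** if both of its edges on the path have arrowheads at it. A path is **inducing** if each interior vertex is a collider and an ancestor of an endpoint. A **MAG** (mixed, or maximal, ancestral graph) is an ancestral diagram in which the endpoints of every inducing path are adjacent.

```
double-headed edges:   1 ↔ y1 ↔ a1 ↔ z ↔ a2 ↔ y2 ↔ 2

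directed edges:        y1 → z ← y2        a1 → 1 ← z → 2 ← a2
```

**Figure 1**

All distributions in this paper are nonsingular normal with mean zero, and we identify them with their covariance matrices. A **parameterization** of a path diagram $\Gamma$ is a system $X=\Lambda X+\varepsilon$. The coefficient $\Lambda_{vu}$ is zero unless $u\to v$. The matrix $\Omega=\operatorname{cov}(\varepsilon)$ is positive definite, and its off-diagonal entries are zero except between spouses. The resulting covariance matrices of $X$ form the model $N(\Gamma)$. For a directed acyclic graph (DAG) $G$ with $k$ observed variables and some latent ones, $N(G)$ denotes the set of covariance matrices of the observed variables.

The **canonical DAG** of $\Gamma$ replaces each double-headed edge by a latent parent of its two ends. In the MAG of this DAG, two vertices are adjacent when $\Gamma$ has an inducing path between them. The edge is $u\to v$ if $u$ is an ancestor of $v$, and is double-headed if neither is an ancestor of the other. In Figure 1, the inducing path $1\leftrightarrow y_1\leftrightarrow a_1\leftrightarrow z\leftarrow y_2$ gives the MAG an edge $y_2\to1$.

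The set $N(G)$ can have singularities, at which the usual asymptotics fail (Geiger et al. 2001; Drton 2009). Spirtes, Richardson and Meek (1997) replace $G$ by its MAG $M$. We use the following facts from their Theorems 5 and 6 and the proofs; see also Richardson and Spirtes (2002, Section 8).

- $N(G)\subseteq N(M)$.
- $N(M)$ is a curved exponential family, that is, a smooth embedded submanifold of the positive definite matrices. Its dimension $D(G)$ is $k$ plus the number of edges of $M$.
- The parameterization of $M$ is a diffeomorphism onto $N(M)$, and both it and its inverse are rational.

We ask how far $D(G)$ can be lowered. An **envelope** of $G$ is any curved exponential family containing $N(G)$. It is **rational** if, like $N(M)$, it is the image of an open set under a rational diffeomorphism with rational inverse. It is **scale invariant** if it is preserved by all maps $X_v\mapsto d_vX_v$ with $d_v\neq0$, and **sign invariant** if it is preserved by those with $d_v=\pm1$. Every model defined by a path diagram, an undirected graph, a chain graph or a list of conditional independences is scale invariant.

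Let $\mu(G)$ be the least dimension of an envelope, and $\mu^\pm(G)$ the least dimension of a sign invariant envelope. Then

$$k\le\mu(G)\le\mu^\pm(G)\le D(G)\le k(k+1)/2 .$$

So the MAG is always within a factor $(k+1)/2$ of the optimum. We prove that, in the worst case, this guarantee is close to the best that any graph or any efficient procedure can give.

- There are DAGs with an envelope of dimension below $4k$, all of whose sign invariant envelopes have dimension above $2k^2/9$. No class of graphs with sign invariant models can therefore guarantee a factor $o(k)$ (Theorem 1).
- For fixed $0<\delta<1/2$, it is NP-hard to distinguish two kinds of DAG. In the first, the MAG is an envelope of exactly the least dimension, and this dimension is at least $k^{2-\delta}$. In the second, there is a rational, scale invariant envelope of dimension at most $k^{1+\delta}$ (Theorems 2 and 3).
- If the polynomial hierarchy does not collapse, rational scale invariant envelopes can have dimension at most $k^{1+\delta}$ when every globally identifiable path diagram containing the model needs at least $k^{2-\delta}$ parameters (Theorem 4).

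Earlier improvements on MAGs use larger classes of graphs. Richardson and Spirtes (2002) obtain smooth models from ancestral graphs that need not be maximal. Drton, Foygel and Sullivant (2011) characterize the path diagrams whose parameterization is injective, now called **arid**. Shpitser, Evans and Richardson (2018) assign to each latent variable DAG a maximal arid graph, which parameterizes its Gaussian nested Markov model. All of these envelopes are sign invariant.

For discrete observed variables and unrestricted latent variables, this line of work reaches the optimum. The nested model is smooth (Evans and Richardson 2019) and has the same dimension as the latent variable model (Evans 2018). Our results show that the linear Gaussian case has no comparable answer.

Two ideas below are borrowed. Our degenerate parameter values adapt the construction in Lemmas 4 and 5 of Drton, Foygel and Sullivant. Collecting tangent directions from different parameterizations of a single distribution is a method used by Evans (2018). Our new concern is whether several degeneracies can occur at the same distribution.

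Both of our constructions have the following form. Start with a MAG $H$ on a vertex set $B$, and add $m\ge2$ childless vertices, called **responses**. Response $j$ has a parent set $P_j\subseteq B$ and a single spouse $s_j\in B\setminus P_j$, which is an ancestor of a member of $P_j$. Call this diagram $\Gamma$, and let $G$ be its canonical DAG. Define three subsets of $B$:

- $C_j$ consists of the vertices reachable from $s_j$ by double-headed paths lying among the ancestors of $P_j$, including $s_j$ itself.
- $R_j$ consists of $C_j$ and the parents of its members.
- $S_j$ consists of the vertices of $B\setminus C_j$ that have a spouse in $C_j$.

Members of $R_j$ are ancestors of $j$, and members of $S_j$ are not. We assume throughout that:

1. $P_j\subseteq C_j$, and $s_i\notin C_j$ for $i\ne j$.
2. Some vertex $o$ belongs to every $P_j$.
3. No member of any $S_j$ has a child in $H$.

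In Figure 1, $C_1=\{y_1,a_1,z\}$, $R_1=C_1\cup\{y_2\}$, $S_1=\{a_2\}$ and $o=z$.

**Lemma 1:** The MAG $M$ of $G$ consists of $H$, the edges $v\to j$ for $v\in R_j$, the edges $v\leftrightarrow j$ for $v\in S_j$, and a double-headed edge between every two responses.

**Proof.** A response is childless, so it is never interior to an inducing path. Since $H$ is a MAG, $M$ agrees with $H$ on $B$.

An inducing path from $j$ to $v\in B$ that has an interior vertex begins with $j\leftrightarrow s_j$. All its edges, except possibly the last, are double-headed. By assumption 3, no member of $S_j$ is interior to it. Hence its interior lies in $C_j$, and $v\in R_j\cup S_j$. The neighbors of $j$ in $\Gamma$ also lie in this set. Conversely, each member of $R_j\cup S_j$ is reached from $j$ by an inducing path through $C_j$.

Any two responses $i,j$ are joined by a double-headed path through $C_i\cup C_j$, since both sets contain $o$. This path is inducing. The ancestor relations give the stated orientations. ∴

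We use the parameters of $M$ as coordinates on $N(M)$. They are:

- the parameters $\theta=(\Lambda,\Omega)$ of $H$;
- the vector $\alpha_j$ of coefficients of $P_j$ in the equation for $j$;
- a vector $r_j$ indexed by $(R_j\setminus P_j)\cup S_j$, which holds the remaining coefficients of that equation and the error covariances between $j$ and $S_j$;
- the error variances $\tau_{jj}$ and error covariances $\tau_{ij}$ of the responses.

Put $A=I-\Lambda$, and let $e_v$ denote a coordinate vector. Let $w_j=w_j(\theta)\in\mathbb R^B$ be zero outside $C_j$ and equal to $(\Omega_{C_jC_j})^{-1}e_{s_j}$ on $C_j$. Then $w_j(s_j)>0$, $w_j(s_i)=0$ for $i\neq j$, and $\Omega w_j-e_{s_j}$ is supported on $S_j$. Define $g_{ij}(\theta)=w_i^{T}\Omega w_j$, and define a vector $q_j(\theta)$, indexed like $r_j$, by

$$
q_j(v)=\begin{cases}(A^Tw_j)(v)=w_j(v)-\sum_{c\in B}\Lambda_{cv}\,w_j(c), & v\in R_j\setminus P_j,\\[2pt] -(\Omega w_j)(v), & v\in S_j.\end{cases}\tag{1}
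$$

The error covariance matrices that a canonical DAG produces for its diagram are easy to describe. They are the sums of a positive diagonal matrix and one positive semidefinite $2\times2$ block for each double-headed edge. Indeed, a latent variable contributes any such block of rank at most one, and every such block is one of these plus a nonnegative diagonal.

This set of matrices is convex. It is also open among symmetric matrices with the required zeros. To change an edge entry by a small $\xi$, add the block with off-diagonal entries $\xi$ and diagonal entries $|\xi|$, and compensate in the positive diagonal part. Call $\theta$ **attainable** if its $\Omega$ is produced by the canonical DAG of $H$.

**Lemma 2:** At each point of $N(G)$ there are real numbers $\omega_j$ such that

$$r_j=\omega_jq_j(\theta),\qquad \tau_{ij}=\omega_i\omega_jg_{ij}(\theta)\quad(i\neq j).\tag{2}$$

Conversely, if $\theta^\circ$ is attainable, then (2) defines a point of $N(G)$ whenever $(\theta,\alpha,(\tau_{jj}),\omega)$ is close enough to $(\theta^\circ,0,\mathbf 1,0)$.

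**Proof.** A parameterization of $G$ gives one of $\Gamma$. In it $X_j=\gamma_j^TX_B+\varepsilon_j$, where $\gamma_j$ is supported on $P_j$ and $\operatorname{cov}(\varepsilon_B,\varepsilon_j)=\omega_je_{s_j}$. Put $\varepsilon_j'=\varepsilon_j-\omega_jw_j^T\varepsilon_B$. Since $\varepsilon_B=AX_B$,

$$X_j=(\gamma_j+\omega_jA^Tw_j)^TX_B+\varepsilon'_j,\qquad \operatorname{cov}(\varepsilon_B,\varepsilon_j')=\omega_j(e_{s_j}-\Omega w_j).$$

The coefficient vector is supported on $R_j$, and the covariance vector on $S_j$. For $i\ne j$ we have $\operatorname{cov}(\varepsilon_i',\varepsilon_j')=\omega_i\omega_jg_{ij}$, because $w_i(s_j)=w_j(s_i)=0$. This is a parameterization of $M$ satisfying (2).

For the converse, take $\gamma_j=\alpha_j-\omega_j(A^Tw_j)|_{P_j}$ and $\operatorname{var}(\varepsilon_j)=\tau_{jj}+\omega_j^2w_j(s_j)$. The error covariance matrix of $\Gamma$ is then close to $\Omega^\circ\oplus I$. By the openness noted above, $G$ produces it. ∴

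Say that $j$ is **degenerate** at $\theta$ if $q_j(\theta)=0$. Let $\Sigma_\theta$ be the distribution in which $X_B$ has parameters $\theta$, and the responses are standard normal and independent of each other and of $X_B$. The next lemma is the source of all our lower bounds.

**Lemma 3:** Let $E$ be an envelope of $G$, let $\theta$ be attainable, and let $T$ be the tangent space of $E$ at $\Sigma_\theta$. Then $T$ contains the following coordinate directions of $N(M)$:

(a) those of $\theta$, of each $\alpha_j$, and of each $\tau_{jj}$;

(b) those of $r_j$, if $j$ is degenerate at $\theta$ and the differential $dq_j$ is surjective there;

(c) that of $\tau_{ij}$, if the distinct responses $i,j$ are both degenerate at $\theta$ and $w_i(o)w_j(o)\ne0$.

**Proof.** The velocity at $\Sigma_\theta$ of any smooth curve in $N(G)$ belongs to $T$. Lemma 2 with $\omega=0$ gives (a).

If $j$ is degenerate, then $\Omega w_j=e_{s_j}$, so $g_{ij}=w_i(s_j)=0$ for all $i\neq j$. Hence every small $\omega$ supported on degenerate responses, together with $\alpha=0$ and all $\tau_{jj}=1$, gives the same point $\Sigma_\theta$. Hold such an $\omega$ fixed and move $\theta$ in a direction $\eta$. This gives a vector $V(\omega)\in T$ with components

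$$\eta\ \text{ in }\theta,\qquad \omega_j\,dq_j(\eta)\ \text{ in }r_j,\qquad \omega_i\omega_j\,dg_{ij}(\eta)\ \text{ in }\tau_{ij}\quad(i\ne j).$$

For small $\xi\neq0$, the vector $V(\xi e_j)-V(0)$ is $\xi\,dq_j(\eta)$ in $r_j$ and zero elsewhere. This proves (b).

Similarly, $V(\xi e_i+\xi e_j)-V(\xi e_i)-V(\xi e_j)+V(0)$ is $\xi^2dg_{ij}(\eta)$ in $\tau_{ij}$ and zero elsewhere. Take $\eta$ to be the direction of $\Omega_{oo}$. Since $w_i(s_j)$ and $w_j(s_i)$ vanish identically,

$$dg_{ij}(\eta)=(dw_i)^Te_{s_j}+e_{s_i}^T\,dw_j+w_i(o)w_j(o)=w_i(o)w_j(o).$$

This proves (c). ∴

**Lemma 4:** Suppose that at every parameterization $\theta$ of $H$ at most one response is degenerate. Then $G$ has a rational, scale invariant envelope of dimension $D(G)-\binom m2$. It is cut out of $N(M)$ by equations $\tau_{ij}=F_{ij}$ for $i\neq j$, where $F_{ij}$ is an everywhere defined rational function of $\theta,r_i,r_j$.

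**Proof.** Put $L_{ij}=-\sum_{v\in S_j}w_i(v)r_j(v)$. Under (2) we have $L_{ij}=\omega_jg_{ij}$, so $\tau_{ij}=\omega_iL_{ij}=\omega_jL_{ji}$. On vectors indexed like $r_j$, use the inner product

$$\langle r,r'\rangle=\Omega_{s_js_j}\Big(\sum_{v\in R_j\setminus P_j}\Omega_{vv}\,r(v)r'(v)+\sum_{v\in S_j}\frac{r(v)r'(v)}{\Omega_{vv}}\Big).$$

Define

$$F_{ij}=\frac{\langle r_i,q_i\rangle L_{ij}+\langle r_j,q_j\rangle L_{ji}}{\langle q_i,q_i\rangle+\langle q_j,q_j\rangle}.$$

The denominator is positive by hypothesis. Under (2) we have $\langle r_i,q_i\rangle=\omega_i\langle q_i,q_i\rangle$, so $\tau_{ij}=F_{ij}$ on $N(G)$. These equations define the graph of a smooth rational map over an open set of the remaining coordinates. That graph is a rational envelope of the stated dimension.

It remains to check invariance. Under $X_v\mapsto d_vX_v$, the entry $w_j(v)$ is divided by $d_vd_{s_j}$. For $v\in R_j\setminus P_j$, the entries $r_j(v)$ and $q_j(v)$ are multiplied by $d_j/d_v$ and $1/(d_vd_{s_j})$. For $v\in S_j$, they are multiplied by $d_jd_v$ and $d_v/d_{s_j}$. Thus $\langle q_j,q_j\rangle$ is unchanged, $\langle r_i,q_i\rangle$ is multiplied by $d_id_{s_i}$, and $L_{ij}$ by $d_j/d_{s_i}$. Both $F_{ij}$ and $\tau_{ij}$ are therefore multiplied by $d_id_j$. ∴

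The first construction extends Figure 1 to $m$ responses. Let $H$ have vertices $z$ and $y_j,a_j$ for $1\le j\le m$, with edges $y_j\to z$ and $y_j\leftrightarrow a_j\leftrightarrow z$. It is ancestral. Only the $y_j$ have children, and they cannot be colliders, so $H$ is a MAG. Put $P_j=\{a_j,z\}$ and $s_j=y_j$. Then

$$C_j=\{y_j,a_j,z\},\qquad R_j\setminus P_j=\{y_1,\dots,y_m\},\qquad S_j=\{a_i:i\ne j\}.$$

Assumptions 1–3 hold with $o=z$, and $r_j$ has $2m-1$ entries.

**Theorem 1:** For $m\ge3$, this DAG has $k=3m+1$ observed variables, and

$$\mu(G)\le 11m,\qquad \mu^\pm(G)=2m^2+7m+1,\qquad D(G)=2m^2+7m+1+\binom m2 .$$

**Proof.** The graph $H$ has $5m+1$ parameters. Each response adds $2m+2$ more in $(\alpha_j,r_j,\tau_{jj})$, and each pair of responses adds one. This gives $D(G)$.

Suppose $j$ is degenerate. By (1), $\Lambda_{zy_j}w_j(z)=w_j(y_j)>0$, while $\Lambda_{zy_i}w_j(z)=0$ for $i\ne j$. So $y_j$ is the only parent of $z$ with a nonzero coefficient, and no other response is degenerate. Lemma 4 gives $\mu^\pm(G)\le2m^2+7m+1$.

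For the reverse inequality, first fix $j$. Set $\Lambda_{zy_j}=1$ and all other coefficients to zero. Let $\Omega$ agree with the identity except on $(z,a_j,y_j)$, where it is

$$\begin{pmatrix}2&-2&0\\-2&6&-4\\0&-4&17\end{pmatrix}=I+(-1,2,0)^T(-1,2,0)+(0,-1,4)^T(0,-1,4).$$

This $\theta$ is attainable, $w_j$ equals $1/13$ throughout $C_j$, and $q_j=0$. Varying $\Lambda_{zy_i}$ changes only $q_j(y_i)$, and varying $\Omega_{za_i}$ for $i\neq j$ changes only $q_j(a_i)$. Both derivatives are nonzero, so $dq_j$ is surjective.

Now let $E$ be a sign invariant envelope. For attainable $\theta$, let $T_\theta$ be its tangent space at $\Sigma_\theta$. Changing the signs of responses fixes $\Sigma_\theta$, and so preserves $T_\theta$. The joint eigenspaces of these sign changes on symmetric matrices are:

- $Z_0$, spanned by the entries within $B$ and the variances of the responses;
- $Z_j$, spanned by the entries between $j$ and $B$;
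- $Z_{ij}$, spanned by the entry between responses $i$ and $j$.

Hence $T_\theta$ is the direct sum of its intersections with these spaces. The dimension of each intersection is upper semicontinuous in $\theta$, and their sum is constant. Since the attainable set is connected, each dimension is constant.

Lemma 3(a) gives $\dim(T_\theta\cap Z_0)\ge6m+1$. The directions of $\alpha_j$ and $r_j$ at $\Sigma_\theta$ lie in $Z_j$. So Lemma 3(a,b), applied at the point built for $j$, gives $\dim(T_\theta\cap Z_j)\ge2m+1$. Adding these bounds gives $\dim E\ge2m^2+7m+1$.

Finally we construct the small envelope. Replace each coordinate $\tau_{ij}$ with $i\neq j$ by $\tau_{ij}-F_{ij}$. Write $\zeta_j$ for the new coordinate of the pair $\{j,j+1\}$, with indices modulo $m$, and set the other $\binom m2-m$ new coordinates to zero. Order the entries of each $r_j$ and $q_j$ in the same way, so that they lie in $\mathbb R^{2m-1}$. Using the Euclidean inner product, put

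$$\Phi_j=|q_j|^2r_j-(q_j^Tr_j+\zeta_j)\,q_j ,$$

and impose $\Phi_1=\dots=\Phi_m$. These equations hold on $N(G)$, where every $\Phi_j$ is zero.

For fixed $\theta$ with $q_j\neq0$, the linear map $(r_j,\zeta_j)\mapsto\Phi_j$ is onto $\mathbb R^{2m-1}$. At any point we can choose $i$ so that $q_j\ne0$ for all $j\neq i$. The equations $\Phi_j-\Phi_i=0$ for $j\neq i$ then have independent differentials. They define a smooth submanifold of dimension

$$D(G)-\Big(\binom m2-m\Big)-(m-1)(2m-1)=11m.\qquad ∴$$

The second construction makes simultaneous degeneracy depend on a hard combinatorial question. An instance of **Set Splitting** consists of nonempty subsets $Q_1,\dots,Q_h$ of a finite set $U$, with $h\geq 1$. Its size is $n=|U|+\sum_l|Q_l|$. It is **splittable** if $U$ has a partition into $U_0$ and $U_1$ such that each $Q_l$ meets both parts. Deciding this is NP-complete (Lovász 1973).

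Fix an instance and an integer $t\ge1$. Let $x$ range over binary strings of length at most $t$, with $\emptyset$ the empty string. For nonempty $x$, let $x^-$ be $x$ with its last bit deleted, and $x'$ be $x$ with its last bit changed. The vertices of $H$ are:

- $b_x$, for all $x$;
- $a_x$, $c_{x,l}$ and $y_{x,u}$, for nonempty $x$, $1\le l\le h$ and $u\in U$;
- $z_{x,u}$, for $|x|<t$ and $u\in U$.

For each nonempty $x$ and each $u\in U$, the double-headed edges are

$$b_x\leftrightarrow c_{x,1}\leftrightarrow\cdots\leftrightarrow c_{x,h}\leftrightarrow a_x\leftrightarrow b_{x^-},\qquad a_x\leftrightarrow a_{x'},\qquad a_x\leftrightarrow y_{x,u},\qquad a_x\leftrightarrow z_{x^-,u},$$

and the directed edges are

$$b_x\to b_{x^-},\qquad b_x\to a_{x'},\qquad c_{x,l}\to y_{x,u}\ \text{ if }u\in Q_l,\qquad y_{x,u}\to z_{x^-,u}.$$

There are $m=2^t$ responses, one for each string $j$ of length $t$. Write $x\preceq j$ when $x$ is a nonempty prefix of $j$, possibly $j$ itself. Put

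$$s_j=b_j,\qquad o=b_\emptyset,\qquad P_j=\{b_\emptyset\}\cup\{a_x,\ z_{x^-,u}: x\preceq j,\ u\in U\}.$$

**Lemma 5:** $H$ is a MAG, assumptions 1–3 hold, and, with $l$ and $u$ unrestricted,

$$C_j=\{b_\emptyset\}\cup\{b_x,\,c_{x,l},\,a_x,\,y_{x,u},\,z_{x^-,u}:x\preceq j\},\qquad S_j=\{a_{x'}:x\preceq j\},$$

$$R_j\setminus P_j=\{b_x,\,b_{x'},\,c_{x,l},\,y_{x,u},\,y_{x',u}:x\preceq j\}.$$

The double-headed edges within $C_j$ form a tree.

**Proof.** In $H$ the $a$ and $z$ vertices are childless. The proper descendants of $c$ and $y$ vertices are $y$ or $z$ vertices, whose only spouses are $a$ vertices. The proper descendants of $b_x$ are $b$ vertices with shorter strings and $a$ vertices with strings no longer than $x$. None of these is a spouse of $b_x$. So $H$ is ancestral.

Suppose an inducing path of $H$ has an interior vertex. If its first edge pointed out of its first endpoint, the first interior vertex would be an ancestor of the other endpoint. So would the first endpoint, and hence every interior vertex. The last edge, which has an arrowhead at the last interior vertex, would then violate ancestrality or acyclicity. By symmetry, all edges of the path are double-headed.

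The $a$ and $z$ vertices cannot be interior, and neither can a $y$ vertex, which has only one spouse. If a $c$ vertex were interior, one endpoint would be a $y$ or $z$ vertex, and its neighbor on the path would be an interior $a$ vertex. So the interior is a single $b$ vertex, which is an ancestor of its own spouse. This is impossible, and $H$ is a MAG.

The vertex $a_x$ is an ancestor of $P_j$ only if $x\preceq j$. The set displayed as $C_j$ consists of ancestors of $P_j$. Its double-headed edges form a path from $b_j$ to $b_\emptyset$, with the $y$ and $z$ vertices attached as leaves. Its outside spouses in $H$ are exactly the $a_{x'}$ with $x\preceq j$. This identifies $C_j$ and $S_j$. The remaining claims can be read from the lists of edges. ∴

**Lemma 6:** If two distinct responses are degenerate at some $\theta$, then the instance is splittable.

**Proof.** Let $j$ be degenerate, and let $W_j\subseteq C_j$ be the support of $w_j$. It contains $b_j$. It is also connected by double-headed edges. Otherwise a component $W$ not containing $b_j$ would satisfy $\Omega_{WW}\,w_j|_W=0$, contrary to positive definiteness.

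By (1), every member of $W_j\setminus P_j$ has a child in $W_j$, along an edge with nonzero coefficient. For $x\preceq j$, the only child of $b_x$ in $C_j$ is $b_{x^-}$. Induction from $b_j$ gives $b_\emptyset\in W_j$. Since $C_j$ is a tree, $W_j$ contains every $c_{x,l}$ with $x\preceq j$. Each of these has a child in $W_j$. Therefore, for each $x\preceq j$, the set $\{u:y_{x,u}\in W_j\}$ meets every $Q_l$.

Let $i\ne j$ also be degenerate, and choose $x\preceq j$ with $x'\preceq i$. The sets $\{u:y_{x,u}\in W_j\}$ and $\{u:y_{x',u}\in W_i\}$ both meet every $Q_l$. Suppose some $u$ belongs to both. The first membership gives $w_j(z_{x^-,u})\ne0$. The second shows that the edge $y_{x',u}\to z_{x^-,u}$ has a nonzero coefficient. But $w_j(y_{x',u})=0$, and $y_{x',u}$ has no other child in $H$. Hence $q_j(y_{x',u})\ne0$, a contradiction. The two sets are therefore disjoint, and they extend to a splitting. ∴

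**Lemma 7:** If the instance is splittable, there is an attainable $\theta$ at which, for every response $j$, we have $q_j=0$, $w_j(o)\ne0$, and $dq_j$ is surjective.

**Proof.** Let $U_0,U_1$ be a splitting. For nonempty $x$, let $U_x$ be the part indexed by the last bit of $x$. Define an auxiliary acyclic relation $\Rightarrow$ along some of the double-headed edges by

$$b_{x^-}\Rightarrow a_x\Rightarrow c_{x,h}\Rightarrow\cdots\Rightarrow c_{x,1}\Rightarrow b_x,\qquad y_{x,u}\Rightarrow a_x\ \text{ and }\ z_{x^-,u}\Rightarrow a_x\ \text{ for }u\in U_x.$$

Let $W_j$ consist of $b_j$ and all vertices from which it can be reached under $\Rightarrow$. This is $C_j$ with $y_{x,u}$ and $z_{x^-,u}$ removed whenever $x\preceq j$ and $u\notin U_x$. Every predecessor of a member of $W_j$ lies in $W_j$. Every member other than $b_j$ has exactly one successor in $W_j$.

For numbers $\beta_v$ to be chosen, put

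$$\Omega=I+\sum_{v\Rightarrow v^*}(\beta_ve_{v^*}-e_v)(\beta_ve_{v^*}-e_v)^T+\sum_{|x|<t}\beta_{b_x}(e_{a_{x0}}+e_{a_{x1}})(e_{a_{x0}}+e_{a_{x1}})^T .$$

Its nonzero off-diagonal entries are $-\beta_v$ for each pair $v\Rightarrow v^*$, and $\beta_{b_x}$ between $a_{x0}$ and $a_{x1}$. The entry $\Omega_{vv}$ involves only the numbers $\beta_p$ with $p\Rightarrow v$. So we can define, recursively,

$$\beta_v=\Omega_{vv}-\sum_{p\Rightarrow v}\beta_p .$$

By induction, $\beta_v\ge1+\sum_{p\Rightarrow v}(\beta_p^2-\beta_p)\ge1$. Thus $\Omega$ has the form required for attainability.

Consider $\Omega\mathbf 1_{W_j}$, where $\mathbf 1_{W_j}$ is the indicator vector. By the recursion, its entry is $\beta_{b_j}$ at $b_j$ and zero at the other members of $W_j$. Outside $W_j$, only the rows $a_{x'}$ with $x\preceq j$ have nonzero entries in the columns $W_j$. Those entries are $-\beta_{b_{x^-}}$ and $\beta_{b_{x^-}}$, and they cancel. Hence $w_j=\mathbf 1_{W_j}/\beta_{b_j}$. In particular $w_j(o)\neq0$, and $q_j$ vanishes on $S_j$.

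Next choose $\Lambda$. For each nonempty $x$, give $b_x\to a_{x'}$ the coefficient $-1$, and give the coefficient $1$ to:

- the edge $b_x\to b_{x^-}$;
- for each $l$, one edge $c_{x,l}\to y_{x,u}$ with $u\in Q_l\cap U_x$;
- each edge $y_{x,u}\to z_{x^-,u}$ with $u\in U_x$.

All other coefficients are zero.

Let $x\preceq j$. At $b_x$, at $c_{x,l}$, and at $y_{x,u}$ with $u\in U_x$, the value of $A^T\mathbf 1_{W_j}$ is $1-1=0$. At $b_{x'}$ it is $0-1+1=0$. At $y_{x,u}$ with $u\notin U_x$, all terms vanish. At $y_{x',u}$, the outgoing coefficient is nonzero only if $u\notin U_x$, and then $z_{x^-,u}\notin W_j$. So $q_j=0$.

It remains to show that the image of $dq_j$ contains each coordinate vector. Varying $\Omega_{a_xa_{x'}}$ gives $e_{a_{x'}}$, which covers $S_j$. If $v\in R_j\setminus P_j$ has a child $c\in W_j$, varying $\Lambda_{cv}$ gives $e_v$. The only coordinates left are $y_{x,u}$ and $y_{x',u}$ with $x\preceq j$ and $u\notin U_x$.

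For such $x$ and $u$, let $v$ be $y_{x,u}$ or $z_{x^-,u}$. Then $w_j(v)=0$, and row $v$ of $\Omega_{C_jC_j}$ is zero off the diagonal. Varying $\Omega_{a_xv}$ therefore gives

$$dw_j=-\frac{w_j(a_x)}{\Omega_{vv}}\,e_v .$$

The restriction of $A^Te_v$ to $R_j\setminus P_j$ is $e_{y_{x,u}}$ for the first choice of $v$, and $-e_{y_{x',u}}$ for the second. Since the coordinates in $S_j$ are already covered, $dq_j$ is surjective. ∴

**Theorem 2:** Let $G$ be the DAG built from a Set Splitting instance of size $n$, with $m=2^t$ responses. Then $m\le k\le6mn$ and $0\le D(G)-\binom m2=O(mtn)$, with an absolute implied constant. Moreover:

1. If the instance is splittable, then $\mu(G)=\mu^\pm(G)=D(G)$.
2. If it is not, then $G$ has a rational, scale invariant envelope of dimension $D(G)-\binom m2$.

**Proof.** The number of observed variables is

$$k=(2m-1)+(2m-2)(1+h+|U|)+(m-1)|U|+m\le5m+3mn\le6mn,$$

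since $n\geq2$. The graph $H$ has $O(mn)$ edges, and $|R_j|+|S_j|=O(tn)$ by Lemma 5. Lemma 1 now gives the estimate for $D(G)$.

If the instance is splittable, take the point $\theta$ of Lemma 7. By Lemma 3, the tangent space of any envelope at $\Sigma_\theta$ contains all $D(G)$ coordinate directions of $N(M)$. If it is not splittable, Lemma 6 shows that Lemma 4 applies. ∴

**Theorem 3:** Fix $0<\delta<1/2$. Given a DAG $G$ with $k$ observed variables and $D(G)\ge k^{2-\delta}$, it is NP-hard to distinguish the following cases:

1. $\mu(G)=\mu^\pm(G)=D(G)$.
2. $G$ has a rational, scale invariant envelope of dimension at most $k^{1+\delta}$.

This holds even if every latent variable has two children and no parents. Consequently, unless P = NP, there is no $\rho>0$ for which a polynomial time algorithm always returns a number between $\mu(G)$ and $k^{1-\rho}\mu(G)$. The same is true of $\mu^\pm$.

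**Proof.** We may assume that $n$ is large, by adding unused elements to $U$. Choose the least $t$ with $m=2^t\ge n^{3/\delta}$. Then $G$ can be built in polynomial time, and $m\le k\le6m^{1+\delta/3}$. For large $n$,

$$k^{2-\delta}\le36\,m^{2-\delta/3}\le\binom m2\le D(G),$$

while $D(G)-\binom m2=O(m^{1+\delta/3}\log m)$ is at most $k^{1+\delta}$. By Theorem 2, splittable instances give case 1 and the others give case 2.

For the last assertion, choose $\delta<\rho/2$. The returned number would be at least $k^{2-\delta}$ in case 1, and at most $k^{2+\delta-\rho}<k^{2-\delta}$ in case 2. ∴

The small envelope of Theorem 1 improves on every sign invariant envelope, and so is not itself sign invariant. The last theorem separates scale invariant envelopes from all arid graphs. We prove this separation only under a complexity assumption.

We use the following consequences of Theorem 2 and Lemma 2 of Drton, Foygel and Sullivant (2011). Order the vertices of an arid graph $K$ topologically, and suppose the covariance matrix of the vertices before $v$ lies in their model. Require the error of $v$ to be uncorrelated with the errors of its earlier non-spouses. This is a linear system of full column rank in the coefficients of $v$. Solving these systems inverts the parameterization smoothly, so $N(K)$ is a curved exponential family whose dimension is its number of parameters. Aridity can be checked in polynomial time by the closure computation of Shpitser, Evans and Richardson (2018).

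**Theorem 4:** Fix $0<\delta<1/2$. Unless the polynomial hierarchy collapses, there are infinitely many DAGs $G$ with both of the following properties:

1. $G$ has a rational, scale invariant envelope of dimension at most $k^{1+\delta}$.
2. Every arid graph $K$ on the observed variables with $N(G)\subseteq N(K)$ has at least $D(G)\ge k^{2-\delta}$ parameters.

**Proof.** Suppose there are only finitely many. Then, in the reduction of Theorem 3, every sufficiently large unsplittable instance has an arid graph $K$ with $N(G)\subseteq N(K)$ and fewer than $D(G)$ parameters. By Theorem 2, no splittable instance has one. Such a $K$ is thus a certificate that the instance is not splittable.

The inclusion can be checked in randomized polynomial time. The covariances under $G$ are polynomials in its parameters, with arithmetic circuits of polynomial size. For each vertex of $K$ in turn, solve the normal equations of its linear system by Cramer's rule and form the residuals of the system. Carrying numerators and denominators separately gives division-free circuits of polynomial total size. The denominators at a vertex are nonzero as long as all earlier residuals vanish identically. Hence $N(G)\subseteq N(K)$ exactly when all the residual numerators are zero polynomials. This can be tested in randomized polynomial time (Ibarra and Moran 1983).

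Unsplittability therefore has a Merlin–Arthur protocol, so coNP $\subseteq$ AM. This inclusion collapses the polynomial hierarchy (Boppana, Håstad and Zachos 1987). ∴
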